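\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\LAO}{$\mathcal{L}_1$-AO}
\allowdisplaybreaks

\title{The Bandwidth Needed to Stay in a Gradient Tube:\\
Tight Bounds for Time-Varying Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how smooth the updates of a time-varying optimizer can be when the gradient must stay in a tube of width $\rho$, which is the guarantee offered by the $\mathcal{L}_1$ adaptive optimizer of Kim and Hovakimyan.
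The cost is strongly convex.
On the tube, its condition number is at most $\kappa$, its normalized third derivative is at most $\mu$, and its gradient drifts at rate at most $\Delta$.
An unfiltered baseline may offset one eighth of this rate.
The rest falls to a filtered update, whose bandwidth is measured by its peak acceleration.
In every dimension $n\ge2$, the least worst-case bandwidth is of order $(1+\min\{\kappa^{1/3},\mu^{1/4}\})\Delta/\rho$.
The lower bound holds even if the future is known.
The upper bound is causal, but it uses the entire current cost and is not claimed to be computationally efficient.
For deterministic optimizers that see the cost only along their own trajectory, the optimal order is $(1+\min\{\kappa,\mu^{1/2}\})\Delta/\rho$.
The existing certificate requires at least $(\kappa+\sqrt n\,\kappa^2\mu)\Delta/\rho$.
We also give the tight bounds for filters of every order.
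\end{abstract}

\section{INTRODUCTION}
In robotics and control, the output of a time-varying (TV) optimizer is often the reference signal of a physical system~\cite{survey,pcip}.
Such a signal should be nearly optimal at every instant, and it should not change abruptly.
The $\mathcal{L}_1$ adaptive optimizer (\LAO) of Kim and Hovakimyan~\cite{kh} addresses both needs.
It estimates the unpredicted drift of the gradient, cancels it through a low-pass filter, and certifies that the gradient never leaves a tube of prescribed width.

The certificate requires a filter bandwidth that grows with the condition number, the third derivative, and the dimension.
A wide filter does little smoothing, so it matters where this requirement comes from.
It could come from the analysis, from the feedback architecture, or from the geometry of the tube.
We show that each of the three accounts for a part of it.

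\textbf{Statement of Contributions:}
Let $\Phi(t,\cdot)$ be $m_f$-strongly convex on $\R^n$, and require $\norm{\nabla_v\Phi(t,v(t))}\le\rho$ for all $t$.
As in~\cite{kh}, upper bounds on derivatives are imposed only on the tube: $\norm{\nabla_{vt}\Phi}\le\Delta$, $\norm{\nabla_{vv}\Phi}\le L$, and $\norm{\nabla_{vvv}\Phi}\le M$.
Set
\begin{equation}\label{eq:param}
\kappa:=L/m_f,\qquad \mu:=M\rho/m_f^2 .
\end{equation}
The update is $\dot v=\dot v_b+\dot v_a$.
The baseline $\dot v_b$ need not be smooth, but it may change the gradient at rate at most $\Delta/8$.
This is the regime in which the filtered term $\dot v_a$ does most of the work.
That term has bandwidth $\omega$ and order $r$ if its $j$th derivative is at most $\omega^j\Delta/m_f$ for $j=1,\dots,r$.
We find the least worst-case $\omega$, up to factors that depend only on $r$.

\noindent\underline{\textit{All optimizers}}:
For every $n\ge2$,
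\[
\frac{\omega\rho}{\Delta}\asymp 1+\min\bigl\{\kappa^{\frac{r}{2r+1}},\ \mu^{\frac{r}{2r+2}}\bigr\}.
\]
The lower bound comes from a single cost and holds for every trajectory, so knowledge of the future does not help.
The upper bound is attained by a causal optimizer that knows the whole current cost.
It relies on a fixed-point theorem, and we do not bound its computational cost.
For $n=1$ the right-hand side is replaced by $1$.

\noindent\underline{\textit{Local optimizers}}:
\LAO{} reads the cost only along its own trajectory.
For deterministic optimizers of this kind, and for all $n$ and $r$,
\[
\frac{\omega\rho}{\Delta}\asymp 1+\min\{\kappa,\ \mu^{1/2}\}.
\]
An explicit Newton-type method attains this order.
Table~\ref{tab} compares the results for the first-order filter used in~\cite{kh}.

\begin{table}[h]
\centering
\caption{Order of the normalized bandwidth $\omega\rho/\Delta$ for $r=1$}
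\label{tab}
\begin{tabular}{l|l}
\hline
Required by the certificate of \cite{kh} & at least $\kappa+\sqrt n\,\kappa^2\mu$\\
Best local optimizer (Theorem~\ref{thm:local}) & $1+\min\{\kappa,\mu^{1/2}\}$\\
Best optimizer, $n\ge2$ (Theorem~\ref{thm:main}) & $1+\min\{\kappa^{1/3},\mu^{1/4}\}$\\
Best optimizer, $n=1$ (Theorem~\ref{thm:main}) & $1$\\
\hline
\end{tabular}
\end{table}

\textbf{Related work:}
The closest result is the certificate of~\cite{kh}, which combines the prediction-correction interior-point (PCIP) method~\cite{pcip} with $\mathcal{L}_1$ adaptive control~\cite{l1book}.
We know of no earlier lower bound on the smoothness of trajectories in a gradient tube.
Known limits in TV optimization concern discrete-time gradient methods, through their tracking error~\cite{madden} or their convergence rate~\cite{vanscoy}.
Tracking under an iteration budget is studied in~\cite{musavi}, and continuous-time rate bounds for static problems in~\cite{mj}.
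The exponent $1/3$ also occurs in chasing well-conditioned convex functions~\cite{agg,he}.
There it describes a competitive ratio for cost plus path length, with no constraint on acceleration.

Several of our tools are borrowed.
The local lower bound is a resisting-oracle argument~\cite{ny}, and a continuous-time relative of the Huber-function traps in~\cite{tsai,vg}.
The local upper bound uses proximal Newton steps with a regularization of the size used in~\cite{ms,mishchenko}.
Lemma~\ref{lem:string} is a nonlinear version of the taut string~\cite{dk}, obtained by the standard existence argument for variational inequalities~\cite{hs}.
The choice between stopping at a corner and rounding it is familiar from trajectory planning~\cite{bm}.

\textbf{Notation:}
Norms are Euclidean norms or the induced operator norms, $e_i$ is the $i$th coordinate vector, and $[r]:=\{1,\dots,r\}$.
The symbols $c_r$ and $C_r$ denote positive constants that depend only on $r$ and may change from line to line.
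We fix two $C^\infty$ functions.
The step $S$ equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$, with $0\le S'\le3$.
The kernel $\varphi\ge0$ is even, is supported in $[-1,1]$, and has unit integral.
We write $\varphi_h:=\varphi(\cdot/h)/h$.

\section{PRELIMINARIES}
Let $\Phi:[0,\infty)\times\R^n\to\R$ be of class $C^3$, and let $v^\star(t)$ minimize $\Phi(t,\cdot)$.
Following~\cite{kh}, put
\[
\mathcal O_\nabla(t,\rho):=\{v:\norm{\nabla_v\Phi(t,v)}\le\rho\},\qquad
\mathcal T_\nabla(\rho):=\bigcup_{t\ge0}\mathcal O_\nabla(t,\rho).
\]
Fix an integer $r\ge1$ and numbers $\rho,\Delta,m_f>0$.
Fix also $L\in[m_f,\infty]$ and $M\in[0,\infty]$, at least one of which is finite.

\begin{assumption}\label{ass}
$\nabla_{vv}\Phi\succeq m_fI$ everywhere, and for all $t\ge0$ and $v\in\mathcal T_\nabla(\rho)$,
\[
\norm{\nabla_{vt}\Phi(t,v)}\le\Delta,\qquad
\norm{\nabla_{vv}\Phi(t,v)}\le L,\qquad
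\norm{\nabla_{vvv}\Phi(t,v)}\le M .
\]
\end{assumption}
The set of such costs is denoted by $\mathcal F$.
Their minimizers move at speed at most $\Delta/m_f$, which we take as the unit of speed.

\begin{definition}\label{def:bw}
A locally Lipschitz trajectory $v$ \emph{holds the tube with bandwidth $\omega$} on a time interval if $v(t)\in\mathcal O_\nabla(t,\rho)$ throughout the interval and, almost everywhere on it, $\dot v=\dot v_b+\dot v_a$ with
\begin{equation}\label{eq:bw}
\norm{\nabla_{vv}\Phi(t,v(t))\,\dot v_b(t)}\le\frac{\Delta}{8},\qquad
\Bigl\lVert\frac{d^j}{dt^j}\dot v_a(t)\Bigr\rVert\le\omega^j\frac{\Delta}{m_f},\quad\forall j\in[r].
\end{equation}
Here $\dot v_a$ is required to have a locally Lipschitz derivative of order $r-1$.
\end{definition}
Some limit on the baseline is necessary.
With $\Delta$ in place of $\Delta/8$, one could take $\dot v_b=\dot v^\star$ and $\dot v_a=0$.

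\begin{definition}
An \emph{optimizer} is a deterministic rule that assigns to each $\Phi\in\mathcal F$ a pair $(v,\dot v_a)$ with $v(0)=v^\star(0)$.
It is \emph{causal} if, for each $t$, the pair on $[0,t]$ depends only on the restriction of $\Phi$ to $[0,t]\times\R^n$.
It is \emph{local} if, for each $t$, the pair on $[0,t]$ is unchanged when $\Phi$ is replaced by a cost in $\mathcal F$ that agrees with it in a neighborhood of $\{(s,v(s)):0\le s\le t\}$.
\end{definition}
A local optimizer may continuously read every derivative of $\Phi$ at its current point, including the true $\nabla_{vt}\Phi$.

\noindent\textbf{Problem Statement:}
Find the smallest bandwidth with which an optimizer can hold the tube on $[0,\infty)$ for all $\Phi\in\mathcal F$, both with and without the requirement that it be local.

\subsection{The $\mathcal{L}_1$ Adaptive Optimizer}\label{sec:l1}
Consider \LAO{} with the zero prediction model, the predictor matrix $A_s=-aI$, any sampling period $T_s$, and the filter $\omega_f/(s+\omega_f)$.
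Let the baseline be PCIP, $\dot v_b=-\beta\nabla_{vv}\Phi^{-1}\nabla_v\Phi$, with $0<\beta\le\Delta/(8\rho)$.
Thus the tube is at least eight times narrower than the worst-case steady-state gradient $\Delta/\beta$ of the baseline alone.

This optimizer is local, and inside the tube it satisfies \eqref{eq:bw} with $r=1$ and $\omega=2\omega_f$.
Indeed, integrating the predictor error of~\cite{kh} over one sampling period gives the estimate
\[
\hat\sigma(iT_s)=\nabla_{vv}\Phi^{-1}\,\frac{a\,e^{-aT_s}}{1-e^{-aT_s}}\int_{(i-1)T_s}^{iT_s}e^{-a(iT_s-t)}\nabla_{vt}\Phi(t,v(t))\,dt,\qquad i\ge1,
\]
and $\hat\sigma(0)=0$.
Hence $\norm{\hat\sigma}\le\Delta/m_f$.
The filter equation $\ddot v_a=-\omega_f(\dot v_a+\hat\sigma)$ with $\dot v_a(0)=0$ then gives $\norm{\ddot v_a}\le2\omega_f\Delta/m_f$.

Theorem~1 of~\cite{kh}, with the PCIP constants stated there, requires
\[
\frac{\rho^2}{2}>\rho L\Bigl(\frac{\Delta}{m_f|2\beta-\omega_f|}+\frac{\Delta_{\dot\sigma}}{2\beta\omega_f}\Bigr),
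\]
where the constant $\Delta_{\dot\sigma}$ is by its definition at least $\sqrt n\,\kappa M\Delta^2/m_f^3$.
Since $\beta\le\Delta/(8\rho)$, this forces
\begin{equation}\label{eq:kh}
\omega_f\rho/\Delta>\max\{2\kappa,\ 8\sqrt n\,\kappa^2\mu\}\ge\kappa+\sqrt n\,\kappa^2\mu .
\end{equation}

\subsection{Normalization}
Replace $\Phi(t,v)$ by $m_f\rho^{-2}\Phi(\rho t/\Delta,\rho v/m_f)$.
The parameters $(m_f,\Delta,\rho,L,M)$ become $(1,1,1,\kappa,\mu)$, with $\kappa$ and $\mu$ as in \eqref{eq:param}, and a bandwidth $\omega$ becomes $\omega\rho/\Delta$.
All algorithms, examples, and proofs below are written in these units.
In particular, \eqref{eq:bw} implies $\norm{\dot v_b}\le1/8$.

\section{BANDWIDTH-OPTIMAL OPTIMIZATION}
Define
\[
\Omega:=\begin{cases}1+\min\{\kappa^{\frac r{2r+1}},\mu^{\frac r{2r+2}}\},&n\ge2,\\ 1,&n=1,\end{cases}
\qquad\qquad
\Omega_{\rm loc}:=1+\min\{\kappa,\mu^{1/2}\}.
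\]

\subsection{Algorithms and Architecture}
We use two optimizers.
Both are causal, have $\dot v_b=0$, and need no prediction model.

\emph{The planning optimizer} works at the times $t_k=k/5$.
At time $t_k$ it is at rest and freezes the cost $\Phi(t_k,\cdot)$.
It then travels to $v^\star(t_k)$, where it stops at time $t_{k+1}$.
The motion is built in three steps:
i) choose a path inside the tube whose velocity has small total variation,
ii) cut the path into at most $\Omega$ nearly straight pieces and brake at the end of each, and
iii) smooth the result over a short time window.
Lemmas~\ref{lem:string} and~\ref{lem:transfer} give the details.

\emph{The proximal Newton optimizer} is local.
Put
\[
\lambda:=4\Omega_{\rm loc},\qquad \tau:=\frac1{24(\lambda+1)},\qquad \gamma:=4^{-1/(r+1)},
\]
and let $J$ be the least integer with $4^{-J}\le\tau$.
Each period $[k\tau,(k+1)\tau]$ is divided into $J$ consecutive subintervals of lengths
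$\tau_i:=\tau\gamma^i(1-\gamma)/(1-\gamma^J)$, $i=0,\dots,J-1$.
Let $t_{k,i}$ be the start of the $i$th subinterval, $x_i:=v(t_{k,i})$, and $H:=\nabla_{vv}\Phi(k\tau,x_0)$.
On that subinterval,
\begin{equation}\label{eq:newton}
\tilde R_i:=\nabla_v\Phi(t_{k,i},x_i)+\lambda(x_i-x_0),\qquad
d_i:=-(H+\lambda I)^{-1}\tilde R_i,\qquad
v(t):=x_i+S\Bigl(\frac{t-t_{k,i}}{\tau_i}\Bigr)d_i .
\end{equation}

\subsection{Bandwidth Analysis}
The main result is stated in the original units.

\begin{theorem}\label{thm:main}
Let $n\ge1$, and let $\mathcal F$ be the class of Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] For every $\Phi\in\mathcal F$, the planning optimizer holds the tube on $[0,\infty)$ with bandwidth $C_r\Omega\Delta/\rho$.
\item[(b)] There is a cost $\Phi\in\mathcal F$ for which no trajectory holds the tube with bandwidth $c_r\Omega\Delta/\rho$ on any time interval of length $60\rho/\Delta$.
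\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part (b) applies to every interval, so it limits ultimate bounds as well as uniform ones.
The next theorem gives the price of locality.

\begin{theorem}\label{thm:local}
Let $n\ge1$, and let $\mathcal F$ be the class of Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] For every $\Phi\in\mathcal F$, the proximal Newton optimizer holds the tube on $[0,\infty)$ with bandwidth $C_r\Omega_{\rm loc}\Delta/\rho$.
\item[(b)] No local optimizer holds the tube on $[0,\infty)$ with bandwidth $\Omega_{\rm loc}\Delta/(5120\rho)$ for all $\Phi\in\mathcal F$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

By Section~\ref{sec:l1}, part (b) applies to \LAO{} in the configuration described there, for every sampling period.
Hence, when $\mu\ge\kappa^2$, no sharper analysis can reduce \eqref{eq:kh} below order $\kappa$.
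Solving for the tube width shows that the two laws differ by a cube root.

\begin{corollary}\label{cor}
Let $r=1$, $\omega>0$, and $\bar\kappa:=\min\{\kappa,\ M\Delta/(m_f^2\omega)\}$.
There are absolute constants $c,C>0$ with the following property.
For $n\ge2$, a causal optimizer can hold the tube with bandwidth $\omega$ for all $\Phi\in\mathcal F$ if $\rho\ge C(1+\bar\kappa^{1/3})\Delta/\omega$, and no optimizer can if $\rho<c(1+\bar\kappa^{1/3})\Delta/\omega$.
For local optimizers and $n\ge1$, the same holds with $\bar\kappa$ in place of $\bar\kappa^{1/3}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\begin{remark}
The upper bounds extend to an initial point with $g_0:=\nabla_v\Phi(0,v(0))\ne0$, provided that the bounds of Assumption~\ref{ass} hold on $\mathcal T_\nabla(\norm{g_0}+\rho)$.
Apply either optimizer to $\Phi(t,v)-e^{-\Delta t/\norm{g_0}}g_0^\intercal v$, whose drift is at most $2\Delta$ and whose initial minimizer is $v(0)$.
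This gives $\norm{\nabla_v\Phi(t,v(t))}\le e^{-\Delta t/\norm{g_0}}\norm{g_0}+\rho$ with at most four times the bandwidth.
\end{remark}

\begin{remark}
By strong convexity, holding the tube gives $\norm{v-v^\star}\le\rho/m_f$ and an optimality gap of at most $\rho^2/(2m_f)$.
Our lower bounds concern the gradient, as does the problem posed in~\cite{kh}.
They are not lower bounds for these two weaker requirements.
\end{remark}

\section{WORST-CASE EXAMPLES}
The first two examples produce the dependence on $\kappa$ and $\mu$ in the lower bounds.
Both have the form $f(v)-tv_1$.
Therefore $\nabla_{vtt}\Phi$ and $\nabla_{vvt}\Phi$ vanish, and the bounds that~\cite{kh} assumes on these derivatives do not exclude them.
We write $z:=v_1$.

\subsection{Example 1: A zigzag valley}
Let $n\ge2$.
For a real number $N\ge1$, put
\begin{equation}\label{eq:scales}
\ell:=\frac1N,\qquad \alpha:=\frac\ell8,\qquad h:=\frac{\ell^{1+1/r}}{4r},\qquad w:=\frac h{16},\qquad \Lambda:=\frac{20\cdot2^r}{\alpha h}.
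\end{equation}
The floor of the valley is the graph of the smoothed triangular wave
$u:=\alpha\,\mathrm{dist}(\cdot,2\ell\mathbb Z)*\varphi_w$.
Then $u''=2\alpha\sum_{i\in\mathbb Z}(-1)^i\varphi_w(\cdot-i\ell)$, and the summands have disjoint supports.
Define $U$ by $U(0)=U'(0)=0$ and
\[
U'':=4|u''|=\ell\sum_{i\in\mathbb Z}\varphi_w(\cdot-i\ell).
\]
Let $\mathrm{sat}$ be a smooth odd function that is the identity on $[-3,3]$, with $|\mathrm{sat}|\le4$ and $0\le\mathrm{sat}'\le1$.
Define $W$ by $W(0)=0$ and $W'(\xi)=\mathrm{sat}(\Lambda\xi)$.
The cost is
\begin{equation}\label{eq:valley}
\Phi(t,v):=\tfrac12\norm v^2+U(z)+W\bigl(v_2-u(z)\bigr)-tz .
\end{equation}

\begin{proposition}\label{prop:valley}
There is a constant $B_r\ge1$ such that \eqref{eq:valley} belongs to $\mathcal F$ whenever $\kappa\ge B_rN^{2+1/r}$ and $\mu\ge B_rN^{2+2/r}$.
No trajectory holds its tube with bandwidth $N/144$ on an interval of length $60$.
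\end{proposition}
\begin{proof}
See Appendix~\ref{app:valley}.
\end{proof}

The exponent can be understood as follows.
Per unit length, the valley has $N$ corners of angle about $1/N$, and the tube has thickness about $1/\kappa$.
Braking at every corner needs $\omega\approx N$.
Taking a corner at full speed means turning within time $N/\kappa$, which needs $\omega^r\approx N^{-1}(\kappa/N)^r$.
The two costs agree at $N=\kappa^{r/(2r+1)}$.
The example uses the fact that the third derivative is constrained only on the tube.

\subsection{Example 2: A hidden wall}
For $N\ge1$, let $W$ vanish on $(-\infty,0]$ and satisfy $W''(\xi)=19N\,S(N\xi)$.
Consider
\begin{equation}\label{eq:wall}
\Phi_0(t,v):=\tfrac12\norm v^2-tz,\qquad \Phi_{z_0}(t,v):=\Phi_0(t,v)+W(z-z_0),\quad z_0>0 .
\end{equation}

\begin{proposition}\label{prop:wall}
If $\kappa\ge20N$ and $\mu\ge57N^2$, then the costs \eqref{eq:wall} belong to $\mathcal F$, and no local optimizer holds the tube on $[0,\infty)$ with bandwidth $N/128$ for all of them.
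\end{proposition}
\begin{proof}
See Appendix~\ref{app:wall}.
\end{proof}

\subsection{Example 3: Filtering the exact minimizer}
An optimizer that knows the current cost could compute $v^\star(t)$ and pass it through the filter $\omega_f/(s+\omega_f)$.
This does not achieve the cube root.
Let $n=2$, $\mu=\infty$, and $\Lambda:=\kappa-1\ge1$.
Let $W$ vanish on $(-\infty,0]$ with $W''(\xi)=\Lambda S(\Lambda\xi)$, and take
\[
\Phi(t,v)=\tfrac12\norm{v-b(t)}^2+W(\norm v-1),\qquad b(t)=3\bigl(\cos\tfrac t3,\sin\tfrac t3\bigr).
\]
This cost is in $\mathcal F$.
Its minimizer rotates on a circle whose radius $R>1$ solves $W'(R-1)=3-R$.
Since $W'(\xi)\ge\Lambda\xi-\frac34$, we have $R\le1+3/\Lambda$.
The norm of the filter output tends to $R(1+1/(9\omega_f^2))^{-1/2}$.
On the unit disk the gradient has norm at least $2$, so this limit must be at least $1$.
Hence $1/(9\omega_f^2)\le R^2-1\le15/\Lambda$, that is, $\omega_f\ge\sqrt{(\kappa-1)/135}$.

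\section{CONCLUSIONS}
We found the bandwidth needed to hold a gradient tube for strongly convex costs when the filtered update must offset most of the drift.
The dimension factor and the product $\kappa^2\mu$ in the certificate of \LAO{} can both be avoided.
Without a third-derivative bound, a first-order filter needs normalized bandwidth of order $\kappa$ under local feedback.
Planning on the current cost lowers this to $\kappa^{1/3}$, and in dimension two or more no trajectory does better in the worst case.

Two questions remain open.
One is whether the path of Lemma~\ref{lem:string} can be computed efficiently.
The other is how the laws change when a nonzero prediction model is fed forward without filtering and $\Delta$ bounds only its error.

\begin{thebibliography}{99}
\bibitem{survey} A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, ``Time-varying convex optimization: Time-structured algorithms and applications,'' \emph{Proc. IEEE}, vol. 108, no. 11, 2020.
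\bibitem{pcip} M. Fazlyab, S. Paternain, V. M. Preciado, and A. Ribeiro, ``Prediction-correction interior-point method for time-varying convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 7, 2018.
\bibitem{kh} J. Kim and N. Hovakimyan, ``$\mathcal L_1$ adaptive optimizer for online time-varying convex optimization,'' arXiv:2409.16583, 2024.
\bibitem{l1book} N. Hovakimyan and C. Cao, \emph{$\mathcal L_1$ Adaptive Control Theory}. SIAM, 2010.
\bibitem{madden} L. Madden, S. Becker, and E. Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' arXiv:2003.02400, 2020.
\bibitem{vanscoy} B. Van Scoy and G. Bianchin, ``Temporal variabilities limit convergence rates in gradient-based online optimization,'' arXiv:2510.12512, 2025.
\bibitem{musavi} N. Musavi, O. J. R. Chuy, M. Ornik, and M. T. Hale, ``Computationally constrained first-order prediction-correction approach for time-varying convex optimization,'' arXiv:2610.38820, 2026.
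\bibitem{mj} M. Muehlebach and M. I. Jordan, ``Continuous-time lower bounds for gradient-based algorithms,'' arXiv:2002.03546, 2020.
\bibitem{agg} C. J. Argue, A. Gupta, and G. Guruganesh, ``Dimension-free bounds for chasing convex functions,'' in \emph{Proc. Conference on Learning Theory}, 2020.
\bibitem{he} L. He, S. Yang, W. Jiang, and L. Zhang, ``Optimal competitive ratios for chasing convex functions with quadratic growth,'' arXiv:2611.08078, 2026.
\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{tsai} C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He, ``Lower bounds for anytime acceleration of gradient descent,'' arXiv:2607.02053, 2026.
\bibitem{vg} P. Vernimmen and F. Glineur, ``Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization,'' arXiv:2609.05710, 2026.
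\bibitem{ms} R. D. C. Monteiro and B. F. Svaiter, ``Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems,'' \emph{SIAM J. Optim.}, vol. 22, no. 3, 2012.
\bibitem{mishchenko} K. Mishchenko, ``Regularized Newton method with global $O(1/k^2)$ convergence,'' \emph{SIAM J. Optim.}, vol. 33, no. 3, 2023.
\bibitem{dk} P. L. Davies and A. Kovac, ``Local extremes, runs, strings and multiresolution,'' \emph{Ann. Statist.}, vol. 29, no. 1, 2001.
\bibitem{hs} P. Hartman and G. Stampacchia, ``On some non-linear elliptic differential-functional equations,'' \emph{Acta Math.}, vol. 115, 1966.
\bibitem{bm} L. Biagiotti and C. Melchiorri, \emph{Trajectory Planning for Automatic Machines and Robots}. Springer, 2008.
\end{thebibliography}

\appendices

\section{Lemmas for Theorem~\ref{thm:main}}
In the first two lemmas, $f\in C^3(\R^n)$ satisfies $\nabla^2f\succeq I$, its minimizer is $x^\star$, and $x_0$ is a point with $\norm{\nabla f(x_0)}\le1$.
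The map $\nabla f$ is a bijection of $\R^n$ with a $1$-Lipschitz inverse.
In particular, $\norm{x^\star-x_0}\le1$.

\begin{lemma}\label{lem:string}
There is a function $p:[0,1]\to\R^n$, with total variation at most $1/4$ and $\norm p\le5/4$, such that the path $x(s):=x_0+\int_0^sp$ satisfies $x(1)=x^\star$ and $\norm{\nabla f(x(s))}\le2$ for all $s\in[0,1]$.
\end{lemma}
\begin{proof}
Fix an integer $N\ge2$ and put $b_i:=(1-i/N)\nabla f(x_0)$.
Let $g_0=g_N=0$, and let $g_1,\dots,g_{N-1}$ range over the closed unit ball.
Define
\[
x_i:=(\nabla f)^{-1}(b_i+g_i),\qquad d_i:=x_{i+1}-x_i,\qquad a_i:=d_i-d_{i-1}.
\]
The first point is the given $x_0$, the last is $x^\star$, and $\norm{\nabla f(x_i)}\le2$ for all $i$.

Let $\Pi$ be the projection onto the unit ball.
The map $(g_i)_{i=1}^{N-1}\mapsto(\Pi(g_i+a_i))_{i=1}^{N-1}$ is continuous, so it has a fixed point by Brouwer's theorem.
At a fixed point, $g_i$ maximizes $g\mapsto a_i^\intercal g$ over the ball, and hence $a_i^\intercal g_i=\norm{a_i}$.
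Strong convexity gives
\[
d_i^\intercal(g_{i+1}-g_i)
=d_i^\intercal\bigl(\nabla f(x_{i+1})-\nabla f(x_i)\bigr)-d_i^\intercal(b_{i+1}-b_i)
\ge\norm{d_i}^2-\frac{\norm{d_i}}N\ge-\frac1{4N^2}.
\]
Summation by parts now yields
\[
\sum_{i=1}^{N-1}\norm{a_i}=\sum_{i=1}^{N-1}a_i^\intercal g_i=-\sum_{i=0}^{N-1}d_i^\intercal(g_{i+1}-g_i)\le\frac1{4N}.
\]

Let $p_N:=Nd_i$ on $[i/N,(i+1)/N)$, extended by continuity to $s=1$.
Its total variation is at most $1/4$, and its mean is $x^\star-x_0$, so $\norm{p_N}\le5/4$.
By Helly's selection theorem, a subsequence converges pointwise to a function $p$ with the same two bounds.
The corresponding polygons $x_0+\int_0^sp_N$ converge uniformly to $x$.
Thus $x(1)=x^\star$, and every $x(s)$ is a limit of vertices, which gives $\norm{\nabla f(x(s))}\le2$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose that $\norm{\nabla^2f}\le\kappa$ and $\norm{\nabla^3f}\le\mu$ on $G:=\{\norm{\nabla f}\le5\}$.
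Then there is a $C^\infty$ curve $y:\R\to\R^n$, equal to $x_0$ for $t\le0$ and to $x^\star$ for $t\ge1$, such that
\[
\norm{\nabla f(y(t))}\le4,\qquad \norm{y^{(j+1)}(t)}\le C_r\Omega^j,\qquad\forall t\in\R,\ j\in[r].
\]
\end{lemma}
\begin{proof}
For $n=1$, take $y(t)=x_0+S(t)(x^\star-x_0)$ and use the monotonicity of $f'$.
For $n\ge2$, choose an integer $K$ with $\max\{1,\Omega-1\}\le K\le\Omega$.
Then
\begin{equation}\label{eq:cases}
\kappa\le K^{2+1/r}\qquad\text{or}\qquad\mu\le K^{2+2/r}.
\end{equation}

\emph{Cutting.}
Take $x$ and $p$ from Lemma~\ref{lem:string}.
The function $\Psi(s):=s+4\,\mathrm{Var}_{[0,s]}\,p$ is strictly increasing, with $\Psi(0)=0$ and $\Psi(1)\le2$.
Let $s_i:=\sup\{s\in[0,1]:\Psi(s)\le2i/K\}$, so that $0=s_0\le\dots\le s_K=1$.
On $(s_{i-1},s_i)$, the values of $\Psi$ lie in $(2(i-1)/K,2i/K]$.
Hence $s_i-s_{i-1}\le2/K$, and any two values of $p$ on that open interval differ by at most $1/(2K)$.
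Let $p_i$ be one of these values, or $0$ if the interval is empty.
Then $E_i(s):=x(s)-sp_i$ is $1/(2K)$-Lipschitz on $[s_{i-1},s_i]$.

\emph{Braking and smoothing.}
Define
\[
\theta(t):=\sum_{i=1}^K(s_i-s_{i-1})S(Kt-i+1),\qquad
\tilde x:=x\circ\theta,\qquad
h:=\tfrac14K^{-1-1/r},\qquad
y:=\tilde x*\varphi_h .
\]
At most one summand of $\theta$ varies at a time.
Therefore $0\le\theta'\le6$ and $|\theta^{(j+1)}|\le C_rK^j$ for $j\in[r]$, and $\tilde x$ is $\frac{15}2$-Lipschitz.
Also, $\theta=s_i$ within distance $1/(4K)\ge h$ of $i/K$.
This shows that $y$ has the required values for $t\le0$ and $t\ge1$.

Now fix $t\in[(i-1)/K,i/K]$.
On $[t-h,t+h]$ we have $\theta\in[s_{i-1},s_i]$ and $\tilde x=\theta p_i+E_i\circ\theta$.
Thus
\[
y^{(j+1)}(t)=(\theta^{(j+1)}*\varphi_h)(t)\,p_i+\bigl((E_i\circ\theta)'*\varphi_h^{(j)}\bigr)(t).
\]
The norm of this vector is at most $C_r(K^j+K^{-1}h^{-j})$.
For $j\le r$ we have $K^{-1}h^{-j}=4^jK^{j+j/r-1}\le4^jK^j$, which proves the derivative bounds.

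\emph{The gradient in the first case of \eqref{eq:cases}.}
Let $\bar\theta:=(\theta*\varphi_h)(t)\in[s_{i-1},s_i]$.
On $[t-h,t+h]$ we have $|\theta-\bar\theta|\le12h$, so
\[
\norm{y(t)-x(\bar\theta)}=\norm{((E_i\circ\theta)*\varphi_h)(t)-E_i(\bar\theta)}\le\frac{6h}K\le\frac3{2\kappa}.
\]
Follow the segment from $x(\bar\theta)$ to $y(t)$.
As long as it has remained in $G$, the gradient has norm at most $2+\frac32$.
By continuity it never leaves $G$, and $\norm{\nabla f(y(t))}\le4$.

\emph{The gradient in the second case of \eqref{eq:cases}.}
For $\eta\in[0,h]$, let $Z_\eta$ be the convex hull of $\tilde x([t-\eta,t+\eta])$, and let $\Gamma(\eta):=\max_{Z_\eta}\norm{\nabla f}$.
The function $\Gamma$ is continuous, and $\Gamma(0)\le2$.
Suppose that $\Gamma(\eta)\le5$, so that $Z_\eta\subset G$.
Write a point of $Z_\eta$ as a convex combination $\bar x=\sum_l\pi_l\tilde x(t_l)$ with $|t_l-t|\le\eta$.
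In the Taylor expansion of $\nabla f$ about $\bar x$, the linear terms cancel, and
\[
\Bigl\lVert\nabla f(\bar x)-\sum_l\pi_l\nabla f(\tilde x(t_l))\Bigr\rVert
\le\frac\mu2\sum_l\pi_l\norm{\tilde x(t_l)-\bar x}^2
\le\frac\mu2\sum_l\pi_l\norm{\tilde x(t_l)-\tilde x(t)}^2
\le\frac\mu2\Bigl(\frac{15h}2\Bigr)^2\le2 .
\]
Hence $\Gamma(\eta)\le5$ implies $\Gamma(\eta)\le4$, and continuity gives $\Gamma(h)\le4$.
Since $y(t)\in Z_h$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:sine}
The cost $\Phi(t,v)=\frac12\norm v^2-2\sin(t/2)\,v_1$ belongs to $\mathcal F$ for all $\kappa\ge1$ and $\mu\ge0$.
No trajectory holds its tube with bandwidth $1/20$ on an interval of length $60$.
\end{lemma}
\begin{proof}
Membership in $\mathcal F$ is immediate.
In the tube, $|v_1-2\sin(t/2)|\le1$.
The interval contains a rising half-period of the sine followed by a falling one, each of length $2\pi$.
The coordinate $v_1$ gains at least $2$ on the first and loses at least $2$ on the second.
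Since $1/\pi-1/8>1/6$, the means of $e_1^\intercal\dot v_a$ over the two half-periods differ by more than $1/3$.
By \eqref{eq:bw} they differ by at most $2\pi\omega$.
Thus $\omega>1/(6\pi)>1/20$.
\end{proof}

\section{Proof of Proposition~\ref{prop:valley}}\label{app:valley}
Put $\xi:=v_2-u(z)$ and $\nu:=e_2-u'(z)e_1$.
We have $0\le u\le1$ and $|u'|\le\alpha\le1/8$.
The function $U'$ is nondecreasing, and $U'(i\ell)=i\ell$ for every integer $i$.
Therefore $|U'(z)-z|\le\ell\le1$.

\emph{Step 1: The tube.}
The first two components of the gradient are
\[
\partial_z\Phi=z+U'(z)-W'(\xi)u'(z)-t,\qquad
\partial_{v_2}\Phi=\xi+u(z)+\mathrm{sat}(\Lambda\xi).
\]
If $v\in\mathcal O_\nabla(t,1)$, the second gives $|\xi|+|\mathrm{sat}(\Lambda\xi)|\le2$.
Using this in the first, we obtain
\begin{equation}\label{eq:tube}
|\Lambda\xi|\le2,\qquad |2z-t|\le3 .
\end{equation}
In particular, $W(\xi)=\Lambda\xi^2/2$ near every point of $\mathcal T_\nabla(1)$.

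\emph{Step 2: Regularity.}
We have $\nabla_{vt}\Phi=-e_1$ and
\begin{equation}\label{eq:hess}
\nabla_{vv}\Phi=I+\bigl(U''-W'(\xi)u''\bigr)e_1e_1^\intercal+W''(\xi)\,\nu\nu^\intercal .
\end{equation}
Since $U''=4|u''|$ and $|W'|\le4$, it follows that $I\preceq\nabla_{vv}\Phi\preceq(1+8|u''|+2\Lambda)I$ everywhere.
On $\mathcal T_\nabla(1)$, the only third derivatives in $v$ that can be nonzero are
\[
\partial_z^2\partial_{v_2}\Phi=-\Lambda u'',\qquad
\partial_z^3\Phi=U'''-\Lambda\xi u'''+3\Lambda u'u''.
\]
Here $|u''|\le C\alpha/h$ and $|u'''|+|U'''|\le C\alpha/h^2$, with an absolute constant $C$.
By \eqref{eq:scales} and \eqref{eq:tube}, on $\mathcal T_\nabla(1)$ we get
\[
\norm{\nabla_{vv}\Phi}\le\frac{C_r}{\alpha h}\le B_rN^{2+1/r},\qquad
\norm{\nabla_{vvv}\Phi}\le\frac{C_r}{h^2}\le B_rN^{2+2/r}
\]
for a suitable $B_r\ge1$.
This proves the first claim.

\emph{Step 3: Some corner is crossed at speed.}
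Suppose that $v$ holds the tube on $[T,T+60]$ with $\omega=1/(144\ell)$, and write $q:=\dot v_a$.
By \eqref{eq:tube}, the mean of $\dot z$ over $[T+1,T+49]$ lies in $[\frac7{16},\frac9{16}]$.
Since $|\dot z-q_1|\le\frac18$ and $q_1$ is continuous, some $t_0\in[T+1,T+49]$ has $q_1(t_0)\in[\frac5{16},\frac{11}{16}]$.
As $9\ell\omega=\frac1{16}$,
\begin{equation}\label{eq:speed}
q_1\in[\tfrac14,\tfrac34],\qquad\dot z\in[\tfrac18,\tfrac78]\qquad\text{a.e. on }[t_0-\ell,t_0+9\ell].
\end{equation}
Thus $z$ gains at least $\ell$ on $[t_0,t_0+8\ell]$, and $z(t_1)\in\ell\mathbb Z$ for some $t_1$ in that interval.
If $h/2\le|t-t_1|\le\ell/2$, then \eqref{eq:speed} gives $w\le|z(t)-z(t_1)|\le\ell/2$.
Consequently there is $\varsigma\in\{-1,1\}$ with
\begin{equation}\label{eq:slope}
u'(z(t))=\varsigma\alpha\,\mathrm{sign}(t-t_1),\qquad h/2\le|t-t_1|\le\ell/2 .
\end{equation}

\emph{Step 4: The filtered update must follow the valley.}
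By \eqref{eq:hess}, the second component of $\nabla_{vv}\Phi\,\dot v_b$ is $e_2^\intercal\dot v_b+\Lambda\nu^\intercal\dot v_b$.
Hence \eqref{eq:bw} gives $|\nu^\intercal\dot v_b|\le1/(4\Lambda)$.
Moreover, $\dot\xi=q_2-u'(z)q_1+\nu^\intercal\dot v_b$ and $|\xi|\le2/\Lambda$.
On every interval $I\subset[T,T+60]$ of length $h\le1$, therefore,
\begin{equation}\label{eq:follow}
\Bigl|\frac1h\int_I\bigl(q_2-u'(z)q_1\bigr)dt\Bigr|\le\frac5{\Lambda h}=\frac{\alpha}{4\cdot2^r}.
\end{equation}

\emph{Step 5: The turn is too sharp.}
Let $Q:=q_2+\varsigma\alpha q_1$.
For $i=0,\dots,r$, let $Q_i$ be the mean of $Q$ over
\[
I_i:=\bigl[t_1+\tfrac h2-2ih,\ t_1+\tfrac{3h}2-2ih\bigr].
\]
Since $2rh\le\ell/2$, formula \eqref{eq:slope} holds on all these intervals.
For $i\ge1$ the integrand in \eqref{eq:follow} equals $Q$, so $|Q_i|\le\alpha/(4\cdot2^r)$.
For $i=0$ it equals $Q-2\varsigma\alpha q_1$, so \eqref{eq:speed} gives $|Q_0|\ge\alpha/2-\alpha/(4\cdot2^r)$.
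It follows that
\[
\Bigl|\sum_{i=0}^r(-1)^i\binom riQ_i\Bigr|\ge\frac\alpha2-\frac\alpha4=\frac\ell{32}.
\]
The sum is an average of $r$th differences of $Q$ with step $2h$, and $|Q^{(r)}|\le2\omega^r$ almost everywhere.
Its absolute value is therefore at most
\[
2(2h\omega)^r=\frac{2\ell}{(288r)^r}\le\frac\ell{144},
\]
which is a contradiction. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
(a) Let $\tau:=1/5$ and $t_k:=k\tau$.
We show by induction that $\norm{\nabla_v\Phi(t_k,v(t_k))}\le\tau$, which holds for $k=0$.
Put $f(x):=\tau^{-2}\Phi(t_k,\tau x)$ and $x_0:=v(t_k)/\tau$.
Then $\nabla^2f\succeq I$ and $\norm{\nabla f(x_0)}\le1$.
Also, $\norm{\nabla f(x)}\le5$ means that $\tau x\in\mathcal O_\nabla(t_k,1)$, and there $\norm{\nabla^2f}\le\kappa$ and $\norm{\nabla^3f}\le\tau\mu\le\mu$.
Select a curve $y$ from Lemma~\ref{lem:transfer}, depending only on $(f,x_0)$, and set
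\[
v(t):=\tau\,y\bigl((t-t_k)/\tau\bigr),\qquad t\in[t_k,t_{k+1}].
\]
Then $\norm{\nabla_v\Phi(t_k,v(t))}\le4/5$, so $v(t)\in\mathcal T_\nabla(1)$ and the drift bound applies at $v(t)$.
It gives $\norm{\nabla_v\Phi(t,v(t))}\le4/5+\tau=1$.
Since $v(t_{k+1})=v^\star(t_k)$, it also gives $\norm{\nabla_v\Phi(t_{k+1},v(t_{k+1}))}\le\tau$, which completes the induction.

All derivatives of $v$ vanish at each $t_k$, so $v$ is smooth.
For $j\in[r]$ we have $\norm{v^{(j+1)}}\le C_r(5\Omega)^j\le(5C_r\Omega)^j$, taking $C_r\ge1$.
Thus \eqref{eq:bw} holds with $\dot v_b=0$ and the stated bandwidth.

(b) Suppose that $n\ge2$ and $\Omega-1\ge B_r$.
Then $N:=(\Omega-1)/B_r\ge1$ satisfies $B_rN^{2+1/r}\le\kappa$ and $B_rN^{2+2/r}\le\mu$.
Proposition~\ref{prop:valley} excludes the bandwidth $N/144\ge\Omega/(288B_r)$.
In all other cases $\Omega\le2B_r$, and Lemma~\ref{lem:sine} excludes the bandwidth $1/20\ge\Omega/(40B_r)$.
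Excluding a bandwidth excludes every smaller one, so $c_r=1/(288B_r)$ works. \qed

\section{Proof of Proposition~\ref{prop:wall}}\label{app:wall}
Membership in $\mathcal F$ follows from $0\le W''\le19N$ and $|W'''|\le57N^2$.
Suppose that a local optimizer holds all these tubes with $\omega=N/128$, and write $q:=\dot v_a$.

First run it on $\Phi_0$.
Then $z(0)=0$ and $|z(t)-t|\le1$, so there is a first time $t_0>0$ at which $z(t_0)-t_0/2=1$.
For $s<t_0$ we have $z(t_0)-z(s)>(t_0-s)/2$.
Thus $z_0:=z(t_0)$ is the largest value of $z$ so far, and the mean of $q_1$ over $[s,t_0]$ exceeds $3/8$.
By continuity, $q_1(t_0)\ge3/8$.

The cost $\Phi_{z_0}$ agrees with $\Phi_0$ wherever $z<z_0+1/(4N)$.
By locality, the run on $\Phi_{z_0}$ has the same $v$ and $q$ on $[0,t_0]$.
Let $t_1:=t_0+16/N$.
On $[t_0,t_1]$, this second run has $q_1\ge\frac38-\frac{16\omega}N=\frac14$, and hence $\dot z\ge\frac18$.
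So $z(t_1)-z_0\ge2/N$, and $W'(z(t_1)-z_0)\ge19$.
Therefore
\[
\partial_z\Phi_{z_0}(t_1,v(t_1))\ge(z_0-t_0)-\frac{16}N+19\ge2,
\]
and the trajectory has left the tube. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}
(a) Since $\lambda\ge4$, we have $\tau\le1/120$ and $J\ge4$.
Also $J\tau\le1/30$: this is clear for $J=4$, and for $J\ge5$ it follows from $\tau<4^{1-J}$.

We show by induction on $k$ that $\norm{\nabla_v\Phi(k\tau,v(k\tau))}\le1/4$.
This holds for $k=0$.
Assume it for some $k$, and put
\[
f:=\Phi(k\tau,\cdot),\qquad R(x):=\nabla f(x)+\lambda(x-x_0),\qquad
G:=\mathcal O_\nabla(k\tau,1),\qquad \epsilon_i:=4^{-i-1}+2\tau .
\]

\emph{The inner steps.}
We claim that, for $i=0,\dots,J$, the polygon $x_0,\dots,x_i$ lies in $G$ and $\norm{R(x_i)}\le\epsilon_i$.
The claim holds for $i=0$.
Suppose that it holds up to some $i<J$.
For $l\le i$, the drift bound and \eqref{eq:newton} give
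\begin{equation}\label{eq:step}
\norm{\tilde R_l-R(x_l)}\le\tau,\qquad \lambda\norm{d_l}\le\epsilon_l+\tau=4^{-l-1}+3\tau .
\end{equation}
Thus the polygon $x_0,\dots,x_{i+1}$ has length at most $(\frac13+3J\tau)/\lambda\le1/(2\lambda)$.

As long as this polygon has remained in $G$, we have $\norm{\nabla^2f-H}\le\lambda/4$ on it.
Indeed, if $\kappa\le\lambda/4$, both matrices have their spectra in $[1,\lambda/4]$.
Otherwise $\mu\le\lambda^2/16$, and the difference has norm at most $\mu/(2\lambda)\le\lambda/32$.
Hence, for $x=x_i+sd_i$ with $s\in[0,1]$, up to the first exit from $G$,
\[
R(x)=(1-s)R(x_i)+s\bigl(R(x_i)-\tilde R_i\bigr)+\int_0^s\bigl(\nabla^2f(x_i+s'd_i)-H\bigr)d_i\,ds',
\]
and so
\[
\norm{R(x)}\le(1-s)\epsilon_i+s\Bigl(\tau+\frac{\epsilon_i+\tau}4\Bigr)\le(1-s)\epsilon_i+s\epsilon_{i+1}.
\]
It follows that $\norm{\nabla f(x)}\le\epsilon_0+\lambda\norm{x-x_0}\le\frac34+2\tau<1$.
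By continuity there is no exit, and the claim holds for $i+1$.
The drift bound now gives $\norm{\nabla_v\Phi(t,v(t))}\le\frac34+3\tau<1$ throughout the period.

\emph{The end of the period.}
We have $\epsilon_J\le9\tau/4$.
The map $R$ is $(\lambda+1)$-strongly monotone, so $(\lambda+1)\norm{x_J-x_0}\le\frac14+\epsilon_J$.
Therefore
\[
\norm{\nabla_v\Phi((k+1)\tau,x_J)}\le\lambda\norm{x_J-x_0}+\epsilon_J+\tau
\le\frac{\lambda}{4(\lambda+1)}+\frac{11}2\tau\le\frac14 ,
\]
which completes the induction on $k$.

\emph{The bandwidth.}
The trajectory is smooth because $S$ is constant near $0$ and near $1$.
For $i<J$ we have $\tau<4^{-i}$, so \eqref{eq:step} gives $\norm{d_i}\le4^{1-i}/\lambda$.
Also $\tau_i\ge(1-\gamma)\gamma^i\tau$, $1/\tau\le30\lambda$, and $\gamma^{-i(j+1)}\le4^i$ for $j\in[r]$.
On the $i$th subinterval, therefore,
\[
\norm{v^{(j+1)}}\le C_r\norm{d_i}\,\tau_i^{-j-1}\le C_r\lambda^j .
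\]
Since $\lambda=4\Omega_{\rm loc}$, part (a) follows.

(b) If $\Omega_{\rm loc}\ge21$, apply Proposition~\ref{prop:wall} with $N=(\Omega_{\rm loc}-1)/20$.
It excludes the bandwidth $N/128\ge\Omega_{\rm loc}/5120$.
Otherwise Lemma~\ref{lem:sine} excludes the bandwidth $1/20\ge\Omega_{\rm loc}/420$. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
Put $X:=\omega\rho/\Delta$ and $Y:=M\Delta/(m_f^2\omega)$, so that $\mu=XY$ and $\bar\kappa=\min\{\kappa,Y\}$.
By Theorem~\ref{thm:main}, the condition
\[
X\ge A\quad\text{and}\quad X\ge A\min\{\kappa^{1/3},(XY)^{1/4}\}
\]
is sufficient for a large absolute constant $A$ and necessary for a small one.
The inequality $X\ge A(XY)^{1/4}$ is equivalent to $X\ge A^{4/3}Y^{1/3}$, which proves the first statement.
The second follows in the same way from Theorem~\ref{thm:local}, because $X\ge A(XY)^{1/2}$ is equivalent to $X\ge A^2Y$. \qed

\end{document}
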